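\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\Fc{\mathcal F}
\newcommand\Ss{\mathcal S}
\newcommand\Rbb{\mathbb R}
\newcommand\E{\mathrm E}
\newcommand\tr{\operatorname{tr}}
\newcommand\eff{\mathrm{eff}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{On the $A$-efficiency of the randomised Galil-Kiefer method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Fc$ consist of $n$ regressors in $\Rbb^m$ whose information matrix is the identity. The randomised Galil-Kiefer method of Harman and Rosa builds a saturated subset of $\Fc$ one regressor at a time. Each regressor is drawn with probability proportional to the $\alpha$-th power of its squared distance from the span of those already drawn. The method aims at $D$-optimality, and we ask how its $A$-efficiency depends on $\alpha$. For $\alpha=1$ the efficiency is known to be at least inverse polynomial. We show that no other fixed exponent has this property, and that the two sides of $\alpha=1$ are very different. If $n$ is a sufficiently large power of $m$, the worst-case efficiency is $\exp(-m^{(1-\alpha)/(2-\alpha)+o(1)})$ for $1/2\le\alpha<1$, and $\exp(-(\alpha-1+o(1))\ln m\,\ln(n/\sqrt m))$ for $\alpha>1$. For $\alpha<1/2$ we place the power of $m$ between $1/3$ and $(1-\alpha)/(2-\alpha)$.
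\end{abstract}

\section{Introduction}

Let $\Fc$ be a family of regressors $f_1,\ldots,f_n$ spanning $\Rbb^m$, $m\ge2$. For $\Ss\subseteq\Fc$, let $F(\Ss)$ be the matrix with rows $f'$, $f\in\Ss$, and let $M(\Ss)=F'(\Ss)F(\Ss)$ be the information matrix. A subset with $m$ elements is called saturated. For a linearly independent $\Ss$ put
\[
\Phi(\Ss)=\tr M^+(\Ss).
\]
An $A$-optimal saturated subset $\Ss^*$ minimises $\Phi$ among the non-singular saturated subsets, and the $A$-efficiency of such a subset $\Ss$ is $\eff_A(\Ss)=\Phi(\Ss^*)/\Phi(\Ss)$.
\bigskip

We assume throughout that $\Fc$ is \emph{standardised}, that is, $M(\Fc)=I_m$. This can be arranged by a linear transformation that costs $O(nm^2)$ operations and leaves all $D$-efficiencies unchanged. Then $\Phi(\Ss)=\sum_i f_i'M^{-1}(\Ss)f_i$ is the total variance of prediction over $\Fc$, which does not depend on the parametrisation. Moreover,
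\begin{equation}\label{eq:opt}
m\le\Phi(\Ss^*)\le mn .
\end{equation}
The first inequality follows from $M(\Ss^*)\preceq I_m$. The second holds because, by Cramer's rule, every regressor has coordinates in $[-1,1]$ with respect to a $D$-optimal saturated subset.
\bigskip

Harman and Rosa \cite{HR} showed that the greedy method of Galil and Kiefer \cite{GK} (GKM) always adds the regressor with the largest squared distance $v(f)$ from the span of the current subset. In their Subsection 2.3 they also proposed the \emph{randomised GKM}, which adds $f$ with probability proportional to $v^\alpha(f)$, for some $\alpha>0$. They give no rule for choosing $\alpha$. In their Subsection 3.4 they suggest, partly from numerical experience, that greedy subsets built for $D$-optimality should also serve reasonably well for other criteria. We combine the two remarks into a question: \emph{for which $\alpha$ is the output of the randomised GKM guaranteed to be $A$-efficient?}
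\bigskip

Two cases have been studied in numerical linear algebra. For $\alpha=1$ and a standardised $\Fc$, the output is drawn with probability $\det M(\Ss)$ (\cite{HKPV}, cf.\ \cite{CK}, \cite{E25}), and therefore $\E\Phi(\Ss)\le m(n-m+1)$ by \cite{AB}. The deterministic GKM, formally $\alpha=\infty$, is the column-pivoted QR factorisation. It satisfies an exponential bound \cite{DG}, and it can miss \eqref{eq:opt} by an arbitrarily large polynomial factor \cite{CLHD}. Other deterministic rules do have polynomial guarantees (\cite{Os}, \cite{Damle}).

General exponents appear under the name of Gibbs pivoting in \cite{CETW}, \cite{St} and Section 4.4 of \cite{Thesis}. These works concern the error of low-rank approximation; for instance, \cite{St} proves a one-step contraction for $\alpha=2$. Large growth is shown in \cite{SU} for a different power rule, which draws the pivot of Gaussian elimination from a prescribed column. We know of no earlier subexponential bound on $\Phi$ for a finite $\alpha\ne1$.
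\bigskip

Let $\mathcal L_\alpha(m,n)$ be the supremum of the median of $\ln(1/\eff_A(\Ss))$ over all standardised families of at most $n$ regressors in $\Rbb^m$, where $\Ss$ is the output of the randomised GKM. Fix $\alpha$ and $A>1$, with $A\ge4/(1-\alpha)$ if $\alpha<1$. Let $n=\lceil m^A\rceil$ and $m\to\infty$. Theorems \ref{tSmallUp}--\ref{tLargeLow}, together with \eqref{eq:opt} and the known case $\alpha=1$, give
\begin{equation}\label{eq:main}
\mathcal L_\alpha(m,n)=
\begin{cases}
m^{(1-\alpha)/(2-\alpha)+o(1)}, & 1/2\le\alpha<1,\\
O(\ln m), & \alpha=1,\\
(\alpha-1+o(1))\,\ln m\,\ln(n/\sqrt m), & \alpha>1.
\end{cases}
\end{equation}
For $\alpha<1/2$ the first line remains an upper bound, and our lower bound is $m^{1/3-o(1)}$. Thus every fixed exponent above one has a quasi-polynomial worst case, and every fixed exponent below one has a stretched exponential worst case.

\section{The randomised GKM in continuous time}

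Let $\Ss_t$ be the subset selected by time $t$, let $V_t$ be its orthogonal complement, and let $u_i$ be the projection of $f_i$ on $V_t$. Put $v_i=\|u_i\|^2$. We add $f_i$ to the subset at rate $v_i^\alpha$. The sequence of additions then has the same law as in the randomised GKM. Let $\sigma_d$ be the first time at which $\dim V_t=d$, so that $\sigma_m=0$ and the output is $\Ss=\Ss_{\sigma_0}$. Since $\Fc$ is standardised, $v_i\le1$ and $\sum_iv_i=\dim V_t$.

Put $w_i=v_i^{\alpha-1}$ if $v_i>0$, and $w_i=0$ otherwise. Writing $\bar u_i=u_i/\|u_i\|$, define
\begin{equation}\label{eq:B}
B_t=\sum_iw_iu_iu_i'=\sum_{i:\,v_i>0}v_i^\alpha\,\bar u_i\bar u_i',
\qquad W=\int_0^\infty B_t\,dt .
\end{equation}
The total rate of selection is $\tr B_t$. We will also use the update formula from the proof of Theorem 5 in \cite{HR}, valid for any linearly independent $\mathcal T\cup\{f\}$:
\begin{equation}\label{eq:update}
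\Phi(\mathcal T\cup\{f\})=\Phi(\mathcal T)+\frac{1+f'M^+(\mathcal T)f}{v(f)} .
\end{equation}

By the drift of a process we mean its derivative between jumps plus the sum of its possible jumps weighted by their rates. All processes to which we apply this notion are non-negative and bounded on bounded time intervals. A non-positive drift therefore makes them supermartingales. For matrices, $\|\cdot\|$ is the spectral norm.
\bigskip

Both of our efficiency bounds rest on the next lemma. It says that no direction can be exposed to selection for long without being removed. The proof is the trace-exponential argument behind the matrix Chernoff bounds (\cite{AW}, \cite{Tropp}).

\begin{lemma}\label{lW}
For all $\alpha>0$ and $0<\gamma<1$ we have $\E\tr e^{\gamma W}\le m/(1-\gamma)$.
\end{lemma}
\begin{proof}
Let $e^{-\theta}=1-\gamma$, let $P_t$ be the projector on the span of $\Ss_t$, and put $Y_t=\gamma\int_0^tB_s\,ds-\theta P_t$. Between jumps, $\tr e^{Y_t}$ has derivative $\gamma\tr(e^{Y_t}B_t)$. Selecting $f_i$ subtracts $\theta\bar u_i\bar u_i'$ from $Y_t$, and the Golden-Thompson inequality gives
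\[
\tr e^{Y_t-\theta\bar u_i\bar u_i'}\le\tr\big(e^{Y_t}e^{-\theta\bar u_i\bar u_i'}\big)=\tr e^{Y_t}-\gamma\,\bar u_i'e^{Y_t}\bar u_i .
\]
By \eqref{eq:B}, the drift of $\tr e^{Y_t}$ is non-positive. Since $Y_0=0$ and $Y_t=\gamma W-\theta I_m$ for $t\ge\sigma_0$, Fatou's lemma yields $e^{-\theta}\E\tr e^{\gamma W}\le m$.
\end{proof}

\section{Exponents smaller than one}

\subsection{An efficiency bound}

For $\alpha<1$ the positive weights $w_i$ increase with time, so $B_t$ can be large during many short periods. The following consequence of H\"older's inequality limits their combined effect.

\begin{lemma}\label{lHolder}
Let $0<\alpha<1$ and suppose that $W\preceq\ell I_m$. If $Y\succeq0$ has its range in $V_t$, then
\[
t\sum_i(f_i'Yf_i)^\alpha\le\ell\,m^{1-\alpha}(\tr Y)^\alpha .
\]
\end{lemma}
\begin{proof}
At each time $s\le t$ we have $f_i'Yf_i=u_i'Yu_i$, and hence $(f_i'Yf_i)^\alpha=(w_iu_i'Yu_i)^\alpha(v_i^\alpha)^{1-\alpha}$. Sum over $i$ and integrate over $s\in[0,t]$. By H\"older's inequality the result is at most $(\tr YW)^\alpha(\tr W)^{1-\alpha}$.
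\end{proof}

\begin{theorem}\label{tSmallUp}
There is an absolute constant $C$ such that, for $0<\alpha<1$, $0<\delta\le1/2$ and every standardised $\Fc$, with probability at least $1-5\delta$,
\[
\ln\Phi(\Ss)\le C\alpha^{-2}\,m^{(1-\alpha)/(2-\alpha)}\ln^3(n/\delta).
\]
\end{theorem}
\begin{proof}
Put $\eta=(\delta/(mn))^{1/\alpha}$, $\ell=2\ln(2m/\delta)$ and $K=\lceil m^{(1-\alpha)/(2-\alpha)}\rceil$. Since $v_i\le v_i^\alpha\le1$, we have $\dim V_t\le\tr B_t\le n$. Each of the following events therefore fails with probability at most $\delta$:
\begin{enumerate}
\item[(a)] nothing is selected before time $\delta/n$;
\item[(b)] $\sigma_0\le(1+\ln m)/\delta$;
\item[(c)] every selected regressor has $v\ge\eta$ at the moment of its selection;
\item[(d)] $W\preceq\ell I_m$.
\end{enumerate}
For (b) use $\E\sigma_0\le\sum_{d\le m}1/d$. For (c), each of the $m$ steps fails with probability at most $n\eta^\alpha$. For (d) use Lemma \ref{lW} with $\gamma=1/2$.

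Divide $[\delta/n,\infty)$ into consecutive \emph{epochs} of the form $[t,2t)$, and each epoch into $K$ \emph{phases} of equal length. On (a) and (b), all selections occur in the first $J=O(\ln(n/\delta))$ epochs.
\smallskip

\emph{Reduction to phases.} In the Gram-Schmidt basis of the selected sequence, $F(\Ss)$ is block lower triangular, with one diagonal block $R_p$ for each non-empty phase $p$. All its submatrices have norm at most $1$. The formula for the inverse of a block triangular matrix then gives, by induction, $\|F^{-1}(\Ss)\|\le\prod_p3\|R_p^{-1}\|$.

At time $s$, let $\mathcal T_s$ consist of the regressors selected so far in the current phase, projected on the space $V$ as it was at the start of that phase. Put $X_s=M^+(\mathcal T_s)/\Phi(\mathcal T_s)$, with $X_s=0$ if $\mathcal T_s$ is empty or $s<\delta/n$. Let $a_i=f_i'X_sf_i\in[0,1]$. By \eqref{eq:update} and (c), selecting $f_i$ changes $\Phi(\mathcal T_s)$ to at most $\Phi(\mathcal T_s)(1+a_i/v_i)+1/\eta$. Hence
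\[
\|R_p^{-1}\|^2\le\frac m\eta\prod(1+a_i/v_i),
\]
where the product is over the selections of phase $p$, and $a_i,v_i$ are evaluated just before each selection. Let $N_s$ be the sum of $a_i/(a_i+v_i)$ over all selections up to time $s$. Since $\ln(1+x)\le\frac x{1+x}(1+\ln(1+x))$, on (a)--(c) we obtain
\begin{equation}\label{eq:phases}
\ln\Phi(\Ss)\le\ln m+JK\ln(9m/\eta)+\big(1+\ln(1+1/\eta)\big)N_\infty .
\end{equation}
Put $g_s=\sum_{i:\,a_i>0}a_i(a_i+v_i)^{\alpha-1}$. We have $e^x-1\le2x$ on $[0,1]$, and $v^\alpha a/(a+v)\le a(a+v)^{\alpha-1}$. Thus $\exp(N_s-2\int_0^sg)$ has non-positive drift, and outside a fifth event of probability at most $\delta$,
\begin{equation}\label{eq:N}
N_\infty\le2\int_0^\infty g_s\,ds+\ln(1/\delta).
\end{equation}

\emph{One epoch.} Fix a trajectory satisfying (d), and an epoch $[t,2t)$. In its $p$-th phase choose a time $s_p$ at which the step function $g$ is largest. The matrices $X_{s_1},\ldots,X_{s_K}$ have trace at most $1$, and their ranges are mutually orthogonal subspaces of $V_t$. For $p'>p$, the range of $X_{s_{p'}}$ lies in $V_{s_p}$. Put $A_{i,p}=\sum_{p'\ge p}f_i'X_{s_{p'}}f_i$. At time $s_p$ we then have $a_i=A_{i,p}-A_{i,p+1}$ and $v_i\ge A_{i,p+1}$. If $a_i>0$, it follows that
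\[
a_i(a_i+v_i)^{\alpha-1}\le(A_{i,p}-A_{i,p+1})A_{i,p}^{\alpha-1}\le\frac{A_{i,p}^\alpha-A_{i,p+1}^\alpha}\alpha .
\]
The right-hand side telescopes in $p$. Lemma \ref{lHolder} with $Y=\sum_pX_{s_p}$ now gives
\[
\int_t^{2t}g_s\,ds\le\frac tK\sum_pg_{s_p}\le\frac t{\alpha K}\sum_i(f_i'Yf_i)^\alpha\le\frac{\ell\,m^{1-\alpha}K^{\alpha-1}}\alpha\le\frac{\ell K}\alpha .
\]
As $g$ vanishes outside the first $J$ epochs, \eqref{eq:N} yields $N_\infty\le2J\ell K/\alpha+\ln(1/\delta)$. It remains to insert this in \eqref{eq:phases} and to note that $\ln(1/\eta)\le2\alpha^{-1}\ln(n/\delta)$.
\end{proof}

\subsection{Blocks exhausted in a prescribed order}

Consider regressors spread uniformly over a sphere in $\Rbb^b$. When $d$ dimensions remain, the waiting time for the next selection is of order $(b/d)^\alpha$. For $\alpha<1$ the sum of these times is concentrated with a polynomially small relative error. Many such blocks can therefore be made to finish in a prescribed order. We use this to force the method through an exponentially ill-conditioned bidiagonal matrix.
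\bigskip

Fix $0<\alpha<1$; constants in this subsection may depend on $\alpha$. For a large $m$ put
\[
\beta=\max(\alpha,1/2),\quad b=\lfloor m^{1/(2-\beta)}\rfloor,\quad\Delta=b^\beta\ln^3b,\quad L=\lfloor b/(8\Delta)\rfloor .
\]
Then $Lb\le m$. Choose a subspace $\mathcal U\subseteq\Rbb^m$ that is the orthogonal sum of spaces $U_1,\ldots,U_L$ of dimension $b-1$ and of the lines spanned by unit vectors $e_1,\ldots,e_L$. Put $e_0=0$ and
\[
y_k=(e_k-2e_{k-1})/3,\qquad\rho_k=1-k/(2L),\qquad k=1,\ldots,L .
\]
Let $o$ be the last coordinate vector of $\Rbb^b$. Let the linear map $Q_k:\Rbb^b\to\mathcal U$ send $o^\perp$ isometrically onto $U_k$, and $o$ to $y_k$. Then $\|Q_k\|\le1$, and $\mathcal U$ is the direct sum of the ranges of the $Q_k$.

We first study an \emph{ideal process}. Block $k$ receives proposals at Poisson rate $\rho_k$. Each proposal is $Q_kz$ for a fresh $z$, uniform on the unit sphere of $\Rbb^b$. It is accepted with probability $v^\alpha(Q_kz)$, where $v$ is the squared distance from the span of the vectors accepted so far in all blocks.

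Put $h(d)=\E(z_1^2+\cdots+z_d^2)^\alpha$ and $T=\sum_{d=1}^b1/h(d)$. The variable $\xi=z_1^2+\cdots+z_d^2$ satisfies $\E\xi=d/b$ and $\E\xi^2\le3(d/b)^2$. H\"older's inequality gives $\E\xi^\alpha\ge(\E\xi)^{2-\alpha}/(\E\xi^2)^{1-\alpha}$, so
\begin{equation}\label{eq:h}
\tfrac13(d/b)^\alpha\le h(d)\le1,\qquad b\le T\le3b/(1-\alpha).
\end{equation}

\begin{lemma}\label{lIdeal}
With probability $1-O(1/m)$, every block of the ideal process has accepted $b$ vectors by time $3T$.
\end{lemma}
\begin{proof}
Let $H_k\subseteq\Rbb^b$ be the orthogonal complement of the vectors $z$ accepted so far in block $k$. We call $\dim H_k$ the dimension of the block. Write $P_H$ for the projector on a subspace $H$, and put $p_k=\|P_{H_k}o\|^2$, which does not increase with time. Let $d_0=\lceil\ln^2b\rceil$. We call a probability negligible if it decays faster than every power of $b$.
\smallskip

\emph{Acceptance probabilities.} The vectors accepted in the other blocks are orthogonal to $U_k$. Let $\tau\in(0,1]$ be the distance of $y_k$ from their span, and put $|z|_\tau^2=z_1^2+\cdots+z_{b-1}^2+\tau^2z_b^2$. Then $v(Q_kz)=\min_{\tilde z\perp H_k}|z-\tilde z|_\tau^2$, whence
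\begin{equation}\label{eq:sandwich}
\|P_{H_k\cap o^\perp}z\|^2\le v(Q_kz)\le\|P_{H_k}z\|^2 .
\end{equation}
A block of dimension $d\ge2$ thus accepts a proposal with probability between $h(d-1)$ and $h(d)$. If $d=1$, the Cauchy-Schwarz inequality gives $v(Q_kz)\ge\|P_{H_k}z\|^2/(1+p_k/\tau^2)$.

To bound $\tau$, suppose that $k<L$ and $p_{k+1}>0$. There is $x\in e_k+U_{k+1}$ with $Q_{k+1}'x=-\frac23P_{H_{k+1}}o/p_{k+1}$, because the last coordinate of both sides is $-2/3$. This $x$ is orthogonal to all vectors accepted outside block $k$. It satisfies $x'y_k=1/3$ and $\|x\|^2\le1+4/(9p_{k+1})$. Hence $\tau^{-2}\le9+4/p_{k+1}$. For $k=L$, the choice $x=e_L$ gives $\tau^{-2}\le9$. Consequently, a block of dimension one accepts a proposal with probability
\begin{equation}\label{eq:last}
\text{at least }h(1)/14\quad\text{whenever }k=L\text{ or }0<p_k\le p_{k+1}.
\end{equation}

\emph{The numbers $p_k$.} Suppose that block $k$ has dimension $d\ge2$ and accepts $z$. Given the past, \eqref{eq:sandwich} shows that $z$ has density at most $\|P_{H_k}z\|^{2\alpha}/h(d-1)$ with respect to the uniform law. Under the uniform law, the direction of $P_{H_k}z$ is uniform in $H_k$ and independent of its length. The accepted direction therefore has density at most $h(d)/h(d-1)$. Multiplying over $d$, we see that the flag formed by the successive spaces $H_k$ has density at most $1/h(1)\le3b$ with respect to a uniformly random flag.

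For a uniform flag, the value of $p_k$ at dimension $d$ has the law of $\xi$. By Lemma 2.2 of \cite{DaGu}, both $P[\xi\le sd/b]$ for $s<1$ and $P[\xi\ge sd/b]$ for $s>1$ are at most $\exp(d(1-s+\ln s)/2)$. Thus, except with negligible probability, for every $k$,
\begin{equation}\label{eq:p}
0<p_k\le\frac{d_0}{2b}\ \text{ at dimension }1,\qquad p_k\ge\frac{d_0}{2b}\ \text{ at all dimensions }d\ge d_0 .
\end{equation}

\emph{Timing.} Realise the process with independent standard exponential variables $E_{k,d}$: block $k$ leaves dimension $d$ when its acceptance rate, integrated over its stay there, reaches $E_{k,d}$. It reaches dimension $d_0$ no earlier than $\rho_k^{-1}\sum_{d>d_0}E_{k,d}/h(d)$. It reaches dimension $1$ no later than $\rho_k^{-1}\sum_{d\ge2}E_{k,d}/h(d-1)$.

By \eqref{eq:h}, the means of these two sums differ from $T$ by at most $3d_0b^\beta$. Their coefficients $c_d$ satisfy $\max c_d\le3b^\beta$ and $\sum c_d^2\le9b^{2\beta}(1+\ln b)$. Bernstein's inequality (\cite{Ver}, Theorem 2.8.2) bounds the probability of a deviation larger than $s$ by $2\exp(-c\min(s^2/\sum c_d^2,\,s/\max c_d))$. Take $s=b^\beta\ln^2b$. Except with negligible probability, every block $k$ then has dimension at least $d_0$ until time $T/\rho_k-\Delta$, has dimension at most $1$ from time $T/\rho_k+\Delta$ on, and satisfies $E_{k,1}\le\ln^2b$.

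Now $T/\rho_{k+1}-T/\rho_k\ge b/(2L)\ge4\Delta$. During $[T/\rho_k+\Delta,\,T/\rho_k+3\Delta]$, block $k+1$ (if there is one) thus has dimension at least $d_0$. Suppose that block $k$ kept dimension one throughout this interval. By \eqref{eq:last} and \eqref{eq:p}, its integrated rate would be at least $\Delta h(1)/14\ge(\ln^3b)/42>E_{k,1}$, a contradiction. Hence all blocks finish by time $2T+3\Delta\le3T$.
\end{proof}

\begin{theorem}\label{tSmallLow}
Fix $0<\alpha<1$ and let $\vartheta=\min\{1/3,\,(1-\alpha)/(2-\alpha)\}$. For every large $m$ there is a standardised family of at most $m^{4/(1-\alpha)}$ regressors in $\Rbb^m$ for which, with probability $1-O(1/m)$,
\[
\ln\Phi(\Ss)\ge\frac{m^\vartheta}{8\ln^3m}.
\]
\end{theorem}
\begin{proof}
Let $J=\lceil m^{3/(1-\alpha)}\rceil$ and $\theta=1/(2L^2J)$. For each $k$ draw $(2L-k)J$ independent regressors $\sqrt\theta\,Q_kz$, with $z$ uniform on the sphere. This pool has at most $1/\theta$ members, so its information matrix satisfies $M_0\preceq I_m$. Standardise the family by appending at most $m$ regressors from a spectral decomposition of $I_m-M_0$, each lying in $\mathcal U$ or in $\mathcal U^\perp$. The total number of regressors is at most $2L^2J+m\le m^{4/(1-\alpha)}$.

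Divide all selection rates by $2LJ\theta^\alpha$, which does not change the law of the output. We may then regard each member of the pool as being proposed at rate $1/(2LJ)$ and accepted with probability $v^\alpha(Q_kz)$. Block $k$ receives proposals at rate $\rho_k$. Similarly, each appended regressor is proposed at the constant rate $1/(2LJ\theta^\alpha)\le LJ^{\alpha-1}$. The times and indices of the proposals are independent of the vectors in the pool. The probability that an appended regressor is proposed by time $3T$, or that a member of the pool is proposed twice by then, is at most
\[
3TmLJ^{\alpha-1}+2L^2J\Big(\frac{3T}{2LJ}\Big)^2=O(1/m).
\]
Until one of these events occurs, every proposal reveals a fresh uniform $z$, so the process can be coupled with the ideal one. Apply Lemma \ref{lIdeal} and average over the pool. We obtain a fixed pool for which, with probability $1-O(1/m)$, the output consists of $Lb$ members of the pool and of regressors in $\mathcal U^\perp$.

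Let $x=\sum_k2^ke_k$. Then $x'y_1=2/3$ and $x'y_k=0$ for $k\ge2$. For such an output, $x'M(\Ss)x\le x'M_0x\le1$, while $\|x\|^2\ge4^L$. Thus $\Phi(\Ss)\ge4^L$. Finally, $\vartheta=(1-\beta)/(2-\beta)$, so $L\ge(1-o(1))m^\vartheta/(8\ln^3m)$.
\end{proof}

For $1/2\le\alpha<1$, Theorems \ref{tSmallUp} and \ref{tSmallLow} agree up to logarithmic factors.

\section{Exponents greater than one}

Throughout this section, put
\[
\Lambda=(\alpha-1)\ln m\,\ln(n/\sqrt m).
\]

\subsection{An efficiency bound}

For $\alpha\ge1$ the weights $w_i$ never increase. This allows us to follow $\Phi$ directly, without phases.

\begin{lemma}\label{lGrowth}
Let $\alpha\ge1$ and $\Gamma_t=\int_0^t\|B_s\|\,ds$. Then $\E[e^{-\Gamma_T}\Phi(\Ss_T)]\le nT$ for every $T>0$.
\end{lemma}
\begin{proof}
Sums run over the indices with $v_i>0$. Write $u_i=F'(\Fc)c_i$, where $c_i\in\Rbb^n$ has $i$-th entry $1$ and is otherwise supported on the selected indices. Then $\|c_i\|^2=1+f_i'M^+(\Ss_t)f_i$. By \eqref{eq:update}, the drift of $\Phi(\Ss_t)$ is
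\[
\Psi_t=\sum_iw_i\|c_i\|^2 .
\]
The regressor $f_j$ is selected at rate $w_jv_j$. Its selection replaces $c_i$ by $c_i-(u_i'u_j/v_j)c_j$ and increases no weight. The drift of $\Psi_t$ is therefore at most
\[
-2\sum_{i,j}w_iw_j(u_i'u_j)(c_i'c_j)+\sum_jw_j\|c_j\|^2\,\bar u_j'B_t\bar u_j\le\|B_t\|\Psi_t,
\]
since the double sum is the squared Frobenius norm of $\sum_iw_iu_ic_i'$. It follows that $e^{-\Gamma_t}(\Phi(\Ss_t)+(T-t)\Psi_t)$ has non-positive drift on $[0,T]$. Its initial value is $T\Psi_0\le nT$.
\end{proof}

\begin{theorem}\label{tLargeUp}
There is an absolute constant $C$ such that, for $\alpha\ge1$, $0<\delta\le1/2$ and every standardised $\Fc$, with probability at least $1-6\delta$,
\[
\ln\Phi(\Ss)\le\Lambda+C\alpha\ln(n/\delta)\,\ln\frac{1+\ln m}\delta .
\]
\end{theorem}
\begin{proof}
Put $q=(1+\ln m)/\delta\ge e$. Let $\mathcal D$ consist of $m$ and of the numbers $1,2,4,\ldots$ below $m$, so that $|\mathcal D|\le2(1+\ln m)$. Let $W_d=\int_{\sigma_d}^\infty B_t\,dt$. After time $\sigma_d$ the method runs on the projected regressors, which form a standardised family in dimension $d$. By Lemma \ref{lW} with $\gamma=1-1/q$, except with probability $1/q$,
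\begin{equation}\label{eq:Wd}
\|W_d\|\le\gamma^{-1}\ln(dq^2)\le\ln d+5\ln q .
\end{equation}
When $\dim V_t=j$, convexity gives $\tr B_t\ge n^{1-\alpha}j^\alpha$. Hence $\E\sigma_d\le(n/\max(d,1))^{\alpha-1}(1+\ln m)$, and except with probability $1/q$,
\begin{equation}\label{eq:sigma}
\sigma_d\le q^2(n/\max(d,1))^{\alpha-1}.
\end{equation}
With probability at least $1-5\delta$, \eqref{eq:Wd} holds for all $d\in\mathcal D$ and \eqref{eq:sigma} holds for all $d\in\mathcal D\cup\{0\}$. We work on this event, and put $T=q^3n^{\alpha-1}\ge\sigma_0$.

For $x\in V_t$, the quantity $x'B_sx=\sum_iw_i(f_i'x)^2$ does not increase on $0\le s\le t$. Therefore
\[
(t-\sigma_d)\|B_t\|\le\|W_d\|\qquad\text{for }t>\sigma_d .
\]
For $1\le t\le T$, put $k(t)=m$ if $t\le q^3(n/m)^{\alpha-1}$. Otherwise define $k(t)\in[1,m)$ by $t=q^3(n/k(t))^{\alpha-1}$. Choose $d\in\mathcal D$ with $k(t)\le d\le2k(t)$. Then $\sigma_d\le t/q$, and so
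\[
\|B_t\|\le\frac{\ln(2k(t))+5\ln q}{(1-1/q)t}\le\frac{\ln k(t)+13\ln q}t .
\]
A direct calculation gives
\[
\int_1^T\ln k(t)\,\frac{dt}t=\ln m\,\big(3\ln q+(\alpha-1)\ln(n/m)\big)+\frac{\alpha-1}2\ln^2m=\Lambda+3\ln m\ln q .
\]
Since $\|B_t\|\le1$ at all times, $\Gamma_T\le1+\Lambda+3\ln m\ln q+13\ln q\ln T$. By Lemma \ref{lGrowth}, $\Phi(\Ss_T)\le e^{\Gamma_T}nT/\delta$ outside a further event of probability at most $\delta$. The theorem follows because $\ln T=O(\alpha\ln(n/\delta))$.
\end{proof}

\subsection{Families with a single linear relation}

The leading constant in Theorem \ref{tLargeUp} is attained by families with only $m+1$ distinct directions. Let $r=(r_0,\ldots,r_m)'$ be a unit vector in $\Rbb^{m+1}$, with coordinate vectors $e_0,\ldots,e_m$. Put $g_k=e_k-r_kr$, and identify $r^\perp$ with $\Rbb^m$. Let \emph{class} $k$ consist of finitely many regressors $\sqrt\theta\,g_k$, where the numbers $\theta>0$ sum to one. Since $\sum_kg_kg_k'=I_{m+1}-rr'$, the union of the classes is standardised.

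\begin{lemma}\label{lCircuit}
Let $U$ be the set of classes from which nothing has been selected yet. Then $C_U=\sum_{k\in U}r_k^2>0$, and $v(g_k)=1-r_k^2/C_U$ for $k\in U$. The output misses exactly one class $K$, and $\Phi(\Ss)\ge r_K^{-2}$.
\end{lemma}
\begin{proof}
The space $V_t$ consists of the vectors supported on $U$ and orthogonal to $r$. This gives the formula for $v$. A class with $r_k^2=C_U$ cannot be selected, so $C_U$ stays positive. On $r^\perp$ we have $M(\Ss)\preceq I-g_Kg_K'$, and the smallest eigenvalue of the latter matrix is $1-\|g_K\|^2=r_K^2$.
\end{proof}

Splitting a class into many short regressors slows it down when $\alpha>1$. We use this to remove the classes roughly in decreasing order of $r_k^2$.

\begin{theorem}\label{tLargeLow}
Fix $\alpha>1$, $A>1$ and $0<\epsilon\le1/20$. For every large $m$ and $2m\le n\le\lceil m^A\rceil$, there is a standardised family of at most $n$ regressors in $\Rbb^m$ for which $\ln\Phi(\Ss)\ge(1-\epsilon)\Lambda$ with probability $1-o(1)$.
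\end{theorem}
\begin{proof}
Constants may depend on $\alpha,A,\epsilon$. Put $\eta=m^{-\epsilon^3}$ and $L=\lfloor(\alpha-1)\epsilon^{-1}\ln(n/m^\epsilon)\rfloor=O(\ln m)$. For $l=0,\ldots,L$ define
\[
\rho_l=e^{-l\epsilon},\qquad\nu_l=\rho_l^{-1/(\alpha-1)},\qquad\beta_l=\ln\min(m,n/\nu_l),\qquad G_l=(1-e^{-\epsilon})\beta_l+3\ln\eta .
\]
Then $\epsilon\ln m\le\beta_l\le\ln m$, $0\le\beta_l-\beta_{l+1}=O(1)$, and $G_l>0$.

Form disjoint blocks of classes, block $l$ having $b_l=\lceil\eta e^{\beta_l}\rceil$ classes. Give each class of block $l$ exactly $\lceil\nu_l\rceil$ regressors, with $\sum\theta^\alpha=\rho_l$. This is possible by continuity, because $\lceil\nu_l\rceil^{1-\alpha}\le\rho_l\le1$, with $\rho_l<1$ if $\nu_l>1$. The blocks use $O(\eta m\ln m)$ classes and $O(\eta n\ln m)$ regressors. Each remaining class gets one regressor and $r_k=0$, so there are at most $n$ regressors in all. On block $l$ put $r_k^2=q_l$, where $q_{l+1}=q_le^{-G_l}$ and $q_0$ is determined by $\|r\|=1$.

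Take independent standard exponential variables $E_k$, and select class $k$ when its integrated rate reaches $E_k$. By Lemma \ref{lCircuit}, an unused class of block $l$ has rate $\rho_l(1-q_l/C_U)^\alpha\le\rho_l$. Consider two events:
\begin{enumerate}
\item[(a)] for every $l$, all classes of block $l$ have $E_k\le(1-\eta)^\alpha\beta_l$;
\item[(b)] for every $l<L$, at least $e^{G_l}/\eta$ classes of block $l+1$ have $E_k>e^{-\epsilon}\beta_l$.
\end{enumerate}
Event (a) fails with probability at most $\sum_lb_le^{-(1-\alpha\eta)\beta_l}=O(\eta\ln m)$. The count in (b) is binomial with mean $b_{l+1}\exp(-e^{-\epsilon}\beta_l)\ge ce^{G_l}/\eta^2$. By Chebyshev's inequality, (b) fails with probability $O(\eta^2\ln m)$.

Assume (a) and (b). Put $t_{-1}=0$ and $t_l=\beta_l/\rho_l$; this sequence increases if $m$ is large. We show by induction on $l<L$ that block $l$ is exhausted by time $t_l$, and that every unused class has $r_k^2/C_U\le\eta$ throughout $[0,t_l]$.

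During $[t_{l-1},t_l]$ the earlier blocks are exhausted, so unused classes have $r_k^2\le q_l$. The classes counted in (b) are still unused, because $\rho_{l+1}t_l=e^{-\epsilon}\beta_l$. Thus $C_U\ge q_{l+1}e^{G_l}/\eta=q_l/\eta$, which proves the second claim. Each unused class of block $l$ therefore has rate at least $(1-\eta)^\alpha\rho_l$ on all of $[0,t_l]$. The first claim now follows from (a).

The missing class $K$ consequently lies in block $L$, and Lemma \ref{lCircuit} gives $\ln\Phi(\Ss)\ge\ln(q_0/q_L)=\sum_{l<L}G_l$. Note that $\Lambda\ge\frac12(\alpha-1)\ln m\ln n$. Comparing the sum with an integral, we get
\[
\epsilon\sum_{l<L}\beta_l\ge(\alpha-1)\int_0^{\ln(n/m^\epsilon)}\min(\ln m,\ln n-x)\,dx-\epsilon\ln m\ge(1-\epsilon^2)\Lambda-\epsilon\ln m .
\]
Also $3L\ln(1/\eta)\le6\epsilon^2\Lambda$ and $1-e^{-\epsilon}\ge\epsilon(1-\epsilon/2)$. Hence $\sum_{l<L}G_l\ge(1-\epsilon/2-7\epsilon^2)\Lambda-\ln m$, which exceeds $(1-\epsilon)\Lambda$ for large $m$.
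\end{proof}

For instance, with $\alpha=2$ and $n=2m$ the worst-case efficiency is $m^{-(1/2+o(1))\ln m}$. The deterministic GKM can do much worse on the same kind of family. The following comparison is in the spirit of Kahan's matrix \cite{Kahan}; cf.\ \cite{CLHD}.

\begin{example}\label{exGKM}
Let $m\ge9$ and $\eta=1/(2\sqrt m)$. Put $r_k^2=\eta(1-\eta)^k$ for $k<m$, and $r_m^2=(1-\eta)^m$. Give class $k$ two regressors, with squared coefficients $\theta_k$ and $1-\theta_k$. Here $\theta_k=(1+2\eta^2)^{-k-1}\ge e^{-1/2}$ for $k<m$, and $\theta_m=1/2$.

If $U=\{k,\ldots,m\}$, the largest value of $v$ in class $k+i<m$ is $\theta_{k+i}(1-\eta(1-\eta)^i)\le\theta_{k+i}(1-\eta+i\eta^2)$. For $i\ge1$ this is less than the value $\theta_k(1-\eta)$ of class $k$, which in turn exceeds $\theta_m$. The GKM thus selects the classes $0,\ldots,m-1$, and $\Phi(\Ss)\ge e^{\sqrt m/2}$ with $n=2m+2$.
\end{example}

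\section{Variants and extensions}

\subsection{Other criteria}

The loss $\|M^{-1}(\Ss)\|$ of $E$-optimality lies between $\Phi(\Ss)/m$ and $\Phi(\Ss)$. The loss $\max_if_i'M^{-1}(\Ss)f_i$ of $G$-optimality lies between $\Phi(\Ss)/n$ and $\Phi(\Ss)$. Hence \eqref{eq:main} holds unchanged for both criteria. It also holds for $2\ln\|F^{-1}(\Ss)\|$. In the language of \cite{DG}, this determines the worst-case growth of the interpolation constant when Gibbs pivoting with $\alpha\ge1/2$ is applied to an orthonormal basis.

\subsection{Simultaneous $D$- and $A$-efficiency}

A large $\alpha$ nearly preserves the bound $1/m$ on the $D$-efficiency of the GKM (\cite{HR}, Theorem 3), by the same argument. Let $\bar v_j$ be the largest value of $v$ at step $j$, and let $v_{(j)}$ be the value for the selected regressor. Then $\E(\bar v_j/v_{(j)})^\alpha\le n$ and $\det M(\Ss)=\prod_jv_{(j)}$. In the Gram-Schmidt basis, the $j$-th coordinate of every regressor has modulus at most $\bar v_j^{1/2}$. By Hadamard's inequality, the information matrix of any saturated subset has determinant at most $m^m\prod_j\bar v_j$. For the criterion $\det^{1/m}M(\Ss)$, Jensen's inequality now gives
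\[
\E\ln\eff_D(\Ss)\ge-\ln m-\frac{\ln n}\alpha .
\]
With $\alpha=\ln n$, the geometric mean of the $D$-efficiency is thus at least $1/(em)$. By Theorem \ref{tLargeUp}, the median $A$-efficiency is then at least $\exp(-O(\ln m\ln^2n))$. Example \ref{exGKM} shows that the deterministic method has no such guarantee.

\section{Discussion}

Among fixed exponents, only $\alpha=1$ gives the randomised GKM a polynomial guarantee for $A$-optimality on standardised families. Making the method greedier costs a quasi-polynomial factor, with the leading constant given by \eqref{eq:main}. Making it closer to uniform sampling costs a stretched exponential factor, because blocks of regressors are then exhausted at almost deterministic times.

We have not determined the power of $m$ for $\alpha<1/2$. Our construction stops at $1/3$, because the finishing time of a block of dimension $b$ has relative fluctuations of order $b^{-1/2}$ in that range. The proof of Theorem \ref{tSmallUp} makes no use of these fluctuations. The lower bounds are asymptotic and rely on specially built families, so they do not conflict with the favourable numerical experience reported in \cite{HR}.

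\begin{thebibliography}{99}\small
\bibitem{AW} R. Ahlswede, A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inform. Theory 48 (2002).
\bibitem{AB} H. Avron, C. Boutsidis, Faster subset selection for matrices and applications, SIAM J. Matrix Anal. Appl. 34 (2013).
\bibitem{CLHD} L. Chen, Z. Liu, W. He, B. Dong, Iteris: Agentic research loops for computational mathematics, arXiv:2606.02484.
\bibitem{CETW} Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber, Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations, arXiv:2207.06503.
\bibitem{CK} A. Cortinovis, D. Kressner, Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation, arXiv:2412.13992.
\bibitem{Damle} A. Damle, Computing strong rank-revealing factorizations for matrices with orthonormal rows, arXiv:2607.13532.
\bibitem{DaGu} S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures Algorithms 22 (2003).
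\bibitem{DG} Z. Drma\v{c}, S. Gugercin, A new selection operator for the discrete empirical interpolation method: improved a priori error bound and extensions, SIAM J. Sci. Comput. 38 (2016).
\bibitem{E25} E. N. Epperly, Adaptive randomized pivoting and volume sampling, arXiv:2510.02513.
\bibitem{Thesis} E. N. Epperly, Make the most of what you have: Resource-efficient randomized algorithms for matrix computations, arXiv:2512.15929.
\bibitem{GK} Z. Galil, J. Kiefer, Time- and space-saving computer methods, related to Mitchell's DETMAX, for finding D-optimum designs, Technometrics 22 (1980).
\bibitem{HR} R. Harman, S. Rosa, On greedy heuristics for computing D-efficient saturated subsets, arXiv:1905.07647.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, Determinantal processes and independence, Probab. Surveys 3 (2006).
\bibitem{Kahan} W. Kahan, Numerical linear algebra, Canad. Math. Bull. 9 (1966).
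\bibitem{Os} A. Osinsky, Close to optimal column approximation using a single SVD, Linear Algebra Appl. (2025).
\bibitem{SU} R. Shah, J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189.
\bibitem{St} S. Steinerberger, Randomly pivoted partial Cholesky: Random how?, arXiv:2404.11487.
\bibitem{Tropp} J. A. Tropp, Freedman's inequality for matrix martingales, Electron. Commun. Probab. 16 (2011).
\bibitem{Ver} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
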